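# Sample sizes for Lipschitz-preserving kernel-based policy evaluation in Euclidean state spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel-based policy evaluation replaces a function by a weighted average of its values at $n$ sampled states. We determine, up to constant factors, the least $n$ for which nonnegative weights supported within distance $b$ can multiply Lipschitz constants by at most $1+\varepsilon$. The state space is a convex body in $\mathbb R^d$, with the Euclidean norm or any other smooth, positively curved norm. For small $\eta=b+\varepsilon$, the answer is $b^{-d}$ times $\eta^{-2/3}$ if $d=2$, times $\eta^{-1}\log(1/\eta)$ if $d=3$, and times $\eta^{-(d-1)/2}$ if $d\ge4$.

## 1 Introduction

Fonteneau, Murphy, Wehenkel and Ernst [1] analyse the kernel-based estimator of [2] for deterministic Lipschitz systems. They assume Lipschitz weights, deduce that the estimated returns are Lipschitz, and use this to bound the Bellman residual. This report asks how far the constants in that argument can be reduced by the best choice of sample and weights.

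The constants are governed by the *gain* $\kappa$, the largest factor by which the weights multiply a Lipschitz constant. The estimated returns obey the same Lipschitz bounds as the true returns, for every system, exactly when $\kappa\le1$. Let $N(b,\varepsilon)$ be the least number of sampled states that allows bandwidth $b$ and gain at most $1+\varepsilon$. For a convex body in $\mathbb R^d$ with a smooth, positively curved norm, and for small $b+\varepsilon$, we prove

$$N(b,\varepsilon)\asymp b^{-d}\,m_d(b+\varepsilon),\qquad m_d(\eta)=\begin{cases}\eta^{-2/3}&d=2,\\ \eta^{-1}\log(1/\eta)&d=3,\\ \eta^{-(d-1)/2}&d\ge4.\end{cases}\tag{1}$$

In these three cases, the best bandwidth with $n$ states and gain at most one has order

$$n^{-3/8},\qquad (\log n/n)^{1/4},\qquad n^{-2/(3d-1)},$$

instead of the usual $n^{-1/d}$. The lower bound covers every sample and all nonnegative weights of bandwidth $b$, including every mother kernel allowed in [1]. The upper bound uses a specially built sample and weights.

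Lipschitz constants of learned models, measured in Wasserstein distance, are studied in [3]. Gain one needs only $O(b^{-d})$ points with nonlinear interpolation [4], or with multilinear interpolation in the $\ell_1$ norm [5]. For general norms, the closest results construct finite-rank approximations of the identity with gain close to one [6, 7]. They are qualitative and do not restrict the operators to point values. We know of no published lower bound for $N(b,\varepsilon)$ beyond the covering bound $cb^{-d}$.

Several ideas below come from other subjects. Jittered sampling and the planar exponent have counterparts in half-plane discrepancy [8, 9]. The logarithm for $d=3$ is related to the one in random planar matching [10], and testing a transport plan against the solution of a Poisson equation follows [11]. Our points need not be random, so we must also control how their projections concentrate (Lemma 3.6). The exponent $(d-1)/2$ also occurs for Euclidean Steiner spanners [12].

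Section 2 defines the problem and relates it to [1]. Section 3 proves the lower bound in (1), and Section 4 proves the upper bound.

## 2 Problem statement

The state space $\mathcal X\subset\mathbb R^d$, $d\ge2$, is compact and convex with nonempty interior. Lipschitz constants refer to a norm $\|\cdot\|$, scaled so that it dominates the Euclidean norm $|\cdot|$. The action space is finite and has at least two elements. The system is $x_{t+1}=f(x_t,u_t)$, with rewards $\rho(x_t,u_t)$, for $0\le t<T$. For each action $u$, the maps $f(\cdot,u)$ and $\rho(\cdot,u)$ are Lipschitz with constants $L_f$ and $L_\rho$.

Balls $B(z,r)$ are closed and Euclidean. For $|v|=1$, $\pi_v$ is the orthogonal projection onto $v^\perp$, and $dv$ is the uniform probability on the sphere. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\mathcal X$ and the norm.

**Assumption 2.1 (Smooth, positively curved norm)**
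The norm is $C^2$ away from $0$, and its Hessian at each $v\neq0$ is positive definite on $v^\perp$.

The Euclidean norm satisfies this assumption. Let $\ell_v$ be the derivative of the norm at $v$, so that $\ell_v\le\|\cdot\|$ and $\ell_v(v)=\|v\|$. Taylor's formula and homogeneity give

$$\|sv+y\|-\ell_v(sv+y)\asymp |y|^2/s\qquad(|v|=1,\ y\perp v,\ |y|\le s).\tag{2}$$

**Definition 2.2 (Kernel scheme and gain)**
A scheme of size $n$ and bandwidth $b$ consists of states $x^1,\dots,x^n\in\mathcal X$ and weights $k_l:\mathcal X\to[0,1]$ such that $\sum_lk_l=1$ and $k_l(x)=0$ when $\|x-x^l\|>b$. Put

$$\mu_x=\sum_lk_l(x)\delta_{x^l},\qquad Kg(x)=\int g\,d\mu_x,\qquad \kappa=\sup_{\operatorname{Lip}(g)\le1}\operatorname{Lip}(Kg).$$

For $b>0$ and $\varepsilon\ge0$, $N(b,\varepsilon)$ is the least size of a scheme with bandwidth $b$ and $\kappa\le1+\varepsilon$.

By Kantorovich duality, $\kappa$ is the Lipschitz constant of $x\mapsto\mu_x$ in the Wasserstein distance $W_1$ with cost $\|\cdot\|$. We write $W_2$ for the Euclidean quadratic Wasserstein distance.

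**Definition 2.3 (Estimated returns)**
Suppose that each action has been tried at each $x^l$. Given $u_0,\dots,u_{T-1}$, set

$$\mathcal B_jg(x)=\rho(x,u_{T-j})+g(f(x,u_{T-j})),\qquad \tilde J_0=0,\qquad \tilde J_j=K\mathcal B_j\tilde J_{j-1}.$$

The following elementary lemma identifies the gain as the relevant constant.

**Lemma 2.4**
*Let $\kappa<\infty$. Put $\bar b=\max_x\int\|z-x\|\,d\mu_x(z)\le b$ and $\Lambda_j=L_\rho\sum_{i=0}^{j-1}(\kappa L_f)^i$. Then*

$$\operatorname{Lip}(\tilde J_j)\le\kappa\Lambda_j,\qquad |\tilde J_j-\mathcal B_j\tilde J_{j-1}|\le\Lambda_j\bar b.$$

*For any given scheme, neither inequality holds for all systems if $\kappa$ is replaced by a smaller number.*

**Proof** By induction, $\operatorname{Lip}(\mathcal B_j\tilde J_{j-1})\le L_\rho+L_f\kappa\Lambda_{j-1}=\Lambda_j$. This gives both inequalities. The first is sharp for $j=1$ by the definition of $\kappa$.

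For the second, let $\kappa'<\kappa$. By Rademacher's theorem, there are a 1-Lipschitz $g$, an interior point $p$ and a vector $e$ with $\|e\|=1$ and $\partial_eKg(p)>\kappa'$. Let $x^*$ attain $\bar b>0$. Take $T=2$, distinct actions $u_0,u_1$, a small $L_f$, and

$$\rho(x,u_0)=\|x-x^*\|,\qquad\rho(x,u_1)=g(x),\qquad f(x,u)=p+L_f\|x-x^*\|e.$$

The residual for $j=2$ at $x^*$ is $\bar b(1+L_f\partial_eKg(p))+o(L_f)$, which exceeds $\bar b(1+\kappa'L_f)$. ■

In Lemma 3.7 of [1], the role of $\Lambda_j$ is played by $L_\rho+L_kL_fA_\rho(j-1)$, where $A_\rho$ bounds the reward. Equation (35) there sums over all the weights, so the argument needs $L_k$ to be a Lipschitz constant of the whole weight vector in $\ell_1$. Such a constant is at least $1/b$ when $\operatorname{diam}\mathcal X>2b$, and the resulting residual bound does not tend to zero with $b$. A bounded gain avoids this.

Our results concern the two inequalities of Lemma 2.4. They are not lower bounds on the error of $\tilde J_T$ itself, which can also be bounded through the Lipschitz constants of the true returns.

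## 3 Arbitrary samples and the lower bound

Fix a scheme of size $n$, bandwidth $b$ and gain at most $1+\varepsilon$. Throughout this section, $\eta=b+\varepsilon$ is sufficiently small and $q=d-1$. We use the spherical cap estimate

$$\int\mathbb I_{\{|\pi_vy|\le r\}}\,dv\asymp(r/|y|)^q\qquad(0<r\le|y|).\tag{3}$$

### 3.1 Reduction to projections

When the gain is close to one, moving $x$ in direction $v$ must move $\mu_x$ almost parallel to $v$.

**Lemma 3.1**
*There are $m\le Cnb^d$ points $z_j$ and probability measures $\mu$ and $\nu_v=\sum_j\beta_j(v)\delta_{z_j}$ on these points such that*

$$\operatorname{supp}\mu\subset B(0,2),\qquad\operatorname{supp}\nu_v\subset B(6v,2),\qquad\sum_j\|\beta_j\|_{C^{16}}\le C,$$

$$\int W_2^2(\pi_v\mu,\pi_v\nu_v)\,dv\le C\eta.\tag{4}$$

**Proof** Dilate by $1/b$. The bandwidth becomes one, and the state space contains the 10-neighbourhood of a cube $Q_0$ of side $c/b$. Write the mean of $\mu_x$ as $x+e(x)$, with $|e(x)|\le1$.

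Let $Y$ be the displacement in a $W_1$-optimal coupling of $\mu_x$ and $\mu_{x+6v}$. Since $|Y-6v|\le2$, (2) gives

$$c\,W_2^2(\pi_v\mu_x,\pi_v\mu_{x+6v})\le\mathbb E\big[\|Y\|-\ell_v(Y)\big]\le6\varepsilon\|v\|-\ell_v\big(e(x+6v)-e(x)\big).\tag{5}$$

Average over $x\in Q_0+y$, for any $|y|\le1$. The last term cancels except on a boundary layer of relative volume $O(b)$. For each $v$, the average is therefore at most $C\eta$.

Fix a smooth probability density $\alpha$ supported in $B(0,1)$. For $x^*\in Q_0$, put

$$\mu=\int\alpha(y)\mu_{x^*+y}\,dy,\qquad\nu_v=\int\alpha(y-6v)\mu_{x^*+y}\,dy.$$

By convexity of $W_2^2$, (4) holds on average over $x^*$. The number $m$ of sample points in $B(x^*,8)$ has average at most $Cnb^d$. Markov's inequality gives one $x^*$ satisfying both bounds, with larger constants. Move the origin to it.

Finally, $\beta_j(v)=\int\alpha(y-6v)k_j(y)\,dy$, so $\|\beta_j\|_{C^{16}}\le C\int_{B(0,7)}k_j$. These bounds sum to at most $C$. ■

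### 3.2 An energy estimate in dimensions two and three

In this subsection $d\in\{2,3\}$. We bound a high-frequency energy from below using the number of atoms, and from above using (4). Our convention is $\hat\sigma(\xi)=\int e^{-i\langle\xi,z\rangle}d\sigma(z)$.

**Lemma 3.2**
*Let $(v,\omega)$ be a uniformly random orthonormal pair. For every probability measure $\sigma$ on $B(0,3)$ and every $\tau\ge1$,*

$$\Big|\mathbb E\,\hat\sigma(\tau\omega)\overline{\hat\nu_v(\tau\omega)}\Big|\le C\tau^{-16}.$$

**Proof** Let $\bar\beta_j(\omega)$ be the average of $\beta_j$ over the unit vectors orthogonal to $\omega$. Then $\|\bar\beta_j\|_{C^{16}}\le C\|\beta_j\|_{C^{16}}$, and the expectation equals

$$\sum_j\iint\bar\beta_j(\omega)e^{i\tau\langle\omega,z_j-z\rangle}\,d\omega\,d\sigma(z).$$

For $\omega\in\operatorname{supp}\bar\beta_j$, some unit vector $v\perp\omega$ has $|z_j-6v|\le2$. Hence $\langle v,z_j-z\rangle\ge1$. The spherical gradient of $\omega\mapsto\langle\omega,z_j-z\rangle$ thus has length at least one on that support. Integrate by parts sixteen times and sum over $j$. ■

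Let $r_0$ be the power of two in $[\eta^{1/16},2\eta^{1/16})$. We next spread the atoms of $\mu$ slightly.

**Lemma 3.3**
*There are at most $m$ disjoint dyadic cubes $Q_i$, with sides $s_i<r_0$ and masses $a_i=\mu(Q_i)$, such that $\sum a_i=1$ and $s_i^q\le a_i\le(2s_i)^q$. The measure $\sigma$ that spreads mass $a_i$ uniformly on each $Q_i$ is supported in $B(0,3)$ and satisfies*

$$\sigma(B(z,r))\le Cr^q\quad(r>0),\qquad\sigma(B(z,r))\le Cr^d\quad(r\ge r_0).\tag{6}$$

**Proof** For $\omega\perp v$, we have $|\hat\mu(\tau\omega)-\hat\nu_v(\tau\omega)|\le\tau W_2(\pi_v\mu,\pi_v\nu_v)$. Lemma 3.2 and (4) give, for $\tau\ge1$,

$$\int|\hat\mu(\tau\omega)|^2d\omega\le C\tau\sqrt\eta+C\tau^{-16}.$$

By Cauchy–Schwarz on each sphere,

$$\int_{|\xi|\le1/r_0}|\hat\mu|\le C+C\eta^{1/4}r_0^{-7/2}\le C.$$

Take a nonnegative Schwartz function that is at least one on $B(0,1)$ and has Fourier support in $B(0,1)$. Testing $\mu$ against its translates and dilates gives $\mu(B(z,r))\le Cr^d$ for $r\ge r_0$.

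Let the $Q_i$ be the maximal half-open dyadic cubes with side $s\le r_0$ and mass at least $s^q$. They cover the atoms, and each contains an atom. None has side $r_0$, since $Cr_0^d<r_0^q$. Considering its parent gives $a_i\le(2s_i)^q$.

Let $Q$ be a dyadic cube of side $r$. If $Q\subset Q_i$, then $\sigma(Q)=a_i(r/s_i)^d\le2^qr^q$. If $Q$ lies in no $Q_i$, then $\sigma(Q)=\mu(Q)$. This is at most $r^q$ for $r\le r_0$, and at most $\min(1,Cr^d)$ for $r\ge r_0$. Covering balls by cubes proves (6). ■

Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to one on $B(0,1)$ and zero outside $B(0,2)$. For a density $P$ on $\mathbb R^d$ or on $v^\perp$, let $P^\sharp$ have Fourier transform $(1-\chi(r_0\xi))\hat P(\xi)$. On either space, $H_t=e^{t\Delta}$ denotes the heat semigroup.

Put $P_v=\pi_v\sigma$. Both $\sigma$ and $P_v$ have bounded densities, with which we identify them. By (6), balls of radius $r_0$ have $\sigma$-mass at most $Cr_0^d$, and hence $P_v$-mass at most $Cr_0^q$. The removed low-frequency parts are convolutions with Schwartz functions at scale $r_0$. Thus, for a constant $A_0$,

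$$|\sigma-\sigma^\sharp|\le A_0,\qquad|P_v-P_v^\sharp|\le A_0.\tag{7}$$

**Definition 3.4 (Energy)**
Let $F_v=(-\Delta)^{-1}P_v^\sharp$ on $v^\perp$, and let $\mathcal E=\iint F_v\,dP_v\,dv$.

The transform $\hat F_v$ is integrable, so $F_v$ is bounded and continuous. The transform $\hat P_v$ is the restriction of $\hat\sigma$ to $v^\perp$. Averaging Lebesgue measure on $v^\perp$ over $v$ gives a constant multiple of $|\xi|^{-1}d\xi$. Plancherel's theorem therefore yields

$$\mathcal E=c\int(1-\chi(r_0\xi))\frac{|\hat\sigma(\xi)|^2}{|\xi|^3}\,d\xi<\infty,\tag{8}$$

$$\int\|\nabla F_v\|_2^2\,dv=2\int\!\!\int_0^\infty\|H_tP_v^\sharp\|_2^2\,dt\,dv\le\mathcal E.\tag{9}$$

**Lemma 3.5**
*If $d=2$, then $\mathcal E\ge c\sum_ia_i^{5/2}$. If $d=3$, then $\mathcal E\ge c\log(1/\eta)\sum_ia_i^2$.*

**Proof** By (8), $\mathcal E\ge c\int_0^\infty r^2\|H_{r^2}\sigma^\sharp\|_2^2\,dr$. For a small constant $c_1$, let $I_r=\{i:s_i\le r\le c_1a_i^{1/d}\}$. If $B_i$ is the ball of radius $r$ about the centre of $Q_i$, then

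$$H_{r^2}\sigma\ge c\sum_{i\in I_r}a_ir^{-d}\,\mathbb I_{B_i}.$$

Choose $c_1$ so that each term is at least $2A_0$ on its ball. By (7), $|H_{r^2}\sigma^\sharp|$ is then at least half the right side. Squaring and dropping cross terms gives

$$\mathcal E\ge c\sum_ia_i^2\int_{s_i}^{c_1a_i^{1/d}}r^{2-d}\,dr.$$

Recall that $a_i\asymp s_i^q$ and $s_i<r_0$. The integral is at least $ca_i^{1/2}$ for $d=2$. For $d=3$, it is at least $\log(cs_i^{-1/3})\ge c\log(1/\eta)$. ■

A transport cost need not control this energy where the projected density is large. The next lemma shows that these regions contribute little after averaging over directions. For $x\in v^\perp$ and $A>0$, define

$$R_A(v,x)=\sup\{r>0:P_v(B(x,r))\ge Ar^q\},$$

$$S_A(v,x)=\int_0^\infty r^{1-q}P_v(B(x,r))\,\mathbb I_{\{P_v(B(x,r))\ge Ar^q\}}\,dr.$$

Here and below, $\sup\emptyset=0$. By continuity, $P_v(B(x,R_A))=AR_A^q$.

**Lemma 3.6**
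*For every $M$ larger than a suitable constant,*

$$\iint S_M\,dP_v\,dv\le\frac CM\,\mathcal E.$$

**Proof** Fix a sufficiently large constant $A$, independent of $M$.

• We first prove

$$\iint R_A^2\,dP_v\,dv\le C\mathcal E.\tag{10}$$

For fixed $v$, let $E_r=\{x:P_v(B(x,r))\ge2^{-q}Ar^q\}$. A point $x$ belongs to $E_r$ whenever $R_A\le r\le2R_A$. Hence $R_A^2\le\int_0^\infty\mathbb I_{E_r}(x)\,r\,dr$.

On the $r$-neighbourhood $E_r^+$ of $E_r$, we have $H_{r^2}P_v\ge cA\ge2A_0+4$. There, (7) gives $H_{r^2}P_v\le(H_{r^2}P_v^\sharp)^2$. Consequently,

$$P_v(E_r)\le C\int_{E_r^+}H_{r^2}P_v\le C\|H_{r^2}P_v^\sharp\|_2^2.$$

Integrating against $r\,dr\,dv$ and using (9) proves (10).

• We next prove that, for every $z\in\mathbb R^d$,

$$\int S_M(v,\pi_vz)\,dv\le CM^{-2/q}\int R_A(v,\pi_vz)^2\,dv.\tag{11}$$

Move the origin to $z$. Write $R(v)=R_A(v,0)$ and $\mathcal T(v,r)=\{y:|\pi_vy|\le r\}$. For $y\ne0$, let $\bar y=y/|y|$ and

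$$\zeta(y)=\sup\big\{r>0:\sigma\big(\mathcal T(\bar y,r)\cap B(0,|y|)\big)\ge A(2r)^q\big\}.$$

The operator norm of $\pi_v-\pi_{\bar y}$ is $|\pi_vy|/|y|$, so

$$|\pi_vy'-\pi_{\bar y}y'|\le|\pi_vy|\qquad(|y'|\le|y|).\tag{12}$$

We need three properties of $\zeta$.

(i) We have $\zeta(y)\le|y|$, by the first bound in (6) and the choice of $A$.

(ii) If $\zeta(y)>0$ and $|\pi_vy|\le\zeta(y)$, then $2\zeta(y)\le R(v)$. Indeed, by (12), $\mathcal T(v,2\zeta(y))$ contains $\mathcal T(\bar y,\zeta(y))\cap B(0,|y|)$, whose mass is $A(2\zeta(y))^q$.

(iii) Define $\lambda$ by $A(2\lambda)^q=M/2$, with $M$ large enough that $\lambda\ge2$. If $\sigma(\mathcal T(v,r))\ge Mr^q$, then $\zeta\ge\lambda r$ on at least half the mass of this tube. To see this, choose $s$ so that $B(0,s)$ contains exactly half that mass. For $y$ in the tube with $|y|\ge s$, (12) shows that $\mathcal T(\bar y,2r)\cap B(0,|y|)$ contains the inner half. Its mass is therefore at least $Mr^q/2=A(2\lambda r)^q$.

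By (iii), Fubini's theorem and (3),

$$\int S_M(v,0)\,dv\le C\int\!\!\int_0^{\zeta(y)/\lambda}r^{1-q}\Big(\frac r{|y|}\Big)^qdr\,d\sigma(y)\le\frac C{\lambda^2}\int\frac{\zeta(y)^2}{|y|^q}\,d\sigma(y).$$

By (i) and (3), the last integral is at most

$$C\iint_{\zeta>0}\zeta(y)^{2-q}\,\mathbb I_{\{|\pi_vy|\le\zeta(y)\}}\,d\sigma(y)\,dv.$$

By (ii) and $q\le2$, this is at most

$$C\int R(v)^{2-q}\sigma\big(\mathcal T(v,R(v))\big)\,dv=CA\int R(v)^2\,dv.$$

This proves (11). Integrate it against $d\sigma(z)$, apply (10), and use $2/q\ge1$. ■

**Lemma 3.7**
*With $\eta'=\eta+\sum_ia_is_i^2$, we have $\mathcal E\le C\eta'$.*

**Proof** Since $W_2^2(\mu,\sigma)\le d\sum a_is_i^2$, (4) gives

$$\int W_2^2(P_v,\pi_v\nu_v)\,dv\le C\eta'.\tag{13}$$

Fourier inversion, polar coordinates in $v^\perp$ and Lemma 3.2 give

$$\Big|\iint F_v\,d(\pi_v\nu_v)\,dv\Big|\le C\int_{1/r_0}^\infty\tau^{q-3}\tau^{-16}\,d\tau\le C\eta.\tag{14}$$

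Take $M\ge A_0$ large. The constants below do not depend on $M$. Fix $v$ and omit it from the notation. For distinct $x,x'\in v^\perp$, put $r=\max(|x-x'|,R_{4M}(x))$ and use

$$F=H_{r^2}F+\int_0^{r^2}H_tP^\sharp\,dt.\tag{15}$$

• *Small scales.* Let $h_t(s)=(4\pi t)^{-q/2}e^{-s^2/4t}$. Then

$$H_tP(x)=\int_0^\infty P(B(x,s))\,|h_t'(s)|\,ds,\qquad\int_0^\infty|h_t'(s)|\,dt=Cs^{1-q}.$$

Splitting according to whether $P(B(x,s))\ge Ms^q$ gives

$$\int_0^{r^2}H_tP(x)\,dt\le CMr^2+CS_M(x).$$

That condition holds for all $s\in[R_{4M},2R_{4M}]$, so $MR_{4M}^2\le S_M$. Also, (7) gives $H_tP^\sharp(x)\le H_tP(x)+A_0$ and $H_tP^\sharp(x')\ge-A_0$. The last term of (15) therefore contributes at most $CM|x-x'|^2+CS_M(x)$ to $F(x)-F(x')$.

• *Large scales.* Let $\mathcal M(x)$ be the supremum of the averages of $|\nabla F|$ over balls $B(x,s)$ with $s>0$ and $s\ge R_{4M}(x)$. Decomposing the Gaussian over the balls $B(x,2^ir)$ shows that $H_{r^2}|\nabla F|\le C\mathcal M(x)$ on $B(x,r)$. Thus

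$$|H_{r^2}F(x)-H_{r^2}F(x')|\le C|x-x'|\,\mathcal M(x).$$

Each admissible ball satisfies $P(B(x,5s))\le4M(5s)^q$. By the Vitali covering lemma, this maximal operator maps $L^1(dx)$ to weak $L^1(P)$ with constant $CM$. It is bounded on $L^\infty$ with constant one. Marcinkiewicz interpolation gives $\int\mathcal M^2dP\le CM\|\nabla F\|_2^2$.

• *Conclusion.* We have shown that

$$F(x)-F(x')\le C\big(M|x-x'|^2+S_M(x)+|x-x'|\,\mathcal M(x)\big).$$

Integrate against an optimal coupling of $P_v$ and $\pi_v\nu_v$, and then over $v$. Equations (9), (13), (14) and Lemma 3.6 yield

$$\mathcal E\le C\eta+CM\eta'+\frac CM\mathcal E+C\sqrt{M\eta'\mathcal E}.$$

Choose the constant $M$ so that $C/M\le1/2$. Since $\mathcal E$ is finite, $\mathcal E\le C\eta'$ follows. ■

### 3.3 Bound on the sample size

**Theorem 3.8 (Lower bound for every scheme)**
*Let $d\ge2$ and let Assumption 2.1 hold. If $b+\varepsilon$ is sufficiently small, then*

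$$N(b,\varepsilon)\ge c\,b^{-d}m_d(b+\varepsilon).$$

**Proof** By Lemma 3.1, it suffices to show that $m\ge c\,m_d(\eta)$.

• Let $d=2$. Lemmas 3.5 and 3.7 give $\sum a_i^{5/2}\le C\eta+C\sum a_i^3$. Since $a_i\le2r_0$, the last sum can be absorbed on the left. There are at most $m$ masses and they sum to one, so $m^{-3/2}\le\sum a_i^{5/2}\le C\eta$.

• Let $d=3$. The same lemmas give $\log(1/\eta)\sum a_i^2\le C\eta+C\sum a_i^2$. Absorbing the last sum and using $\sum a_i^2\ge1/m$ gives $\log(1/\eta)/m\le C\eta$.

• Let $d\ge4$. Fix an atom $z$ of $\mu$. Every atom of every $\nu_v$ is one of the $m$ points and is at distance at least 2 from $z$. By (3) and a union bound, for at least half the directions $v$, all these points satisfy $|\pi_v(z_j-z)|\ge cm^{-1/q}$. Integrating over $z$ and using (4) gives $m^{-2/q}\le C\eta$. ■

**Remark 3.9 (Cubic grids)**
Suppose the sample is the part of a cubic grid of mesh $hb$ lying in $\mathcal X$. Necessarily $h\le2$. Dilate by $1/b$, and choose $v$ whose angle with the first axis has sine $h/16$. Every grid vector $Y$ with $4\le|Y|\le8$ has $|\pi_vY|\ge h/4$ if it is parallel to that axis, and $|\pi_vY|\ge h-8h/16$ otherwise. Averaging (5) gives $h^2\le C\eta$. A grid therefore needs at least $cb^{-d}\eta^{-d/2}$ points, which exceeds the order (1) in every dimension $d\ge2$.

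## 4 Jittered samples and the upper bound

We first build weights on all of $\mathbb R^d$ with bandwidth of order one. Let $1/h$ be a large integer, and put

$$w=h^{d/(d-1)},\qquad\varepsilon_h=\begin{cases}h^3&d=2,\\h^3\log(1/h)&d=3,\\w^2&d\ge4.\end{cases}$$

In all cases, $\max(w^2,h^3)\le\varepsilon_h$.

### 4.1 Construction of the weights

**Definition 4.1 (Jittered scheme)**
Partition $\mathbb R^d$ into the cells $Q$ of the grid $h\mathbb Z^d$. Choose $z_Q$ uniformly in $Q$, periodically modulo $4\mathbb Z^d$ and otherwise independently. Let $\phi$ be the probability density proportional to $(1-|z|^2)_+^8$. Set

$$k_Q(x)=\int_Q\phi(z-x)\,dz,\qquad Kg(x)=\sum_Qk_Q(x)g(z_Q).$$

**Lemma 4.2**
*For small $h$, some choice of the $z_Q$ satisfies*

$$\partial_vKg(x)\le\partial_vK\ell_v(x)+C\varepsilon_h\tag{16}$$

*for all $x$, all $|v|=1$ and all 1-Lipschitz $g$.*

**Proof** We first fix $(x,v)$ and show that (16) holds simultaneously for all $g$ with probability at least $1-e^{-1/h}$. Move the origin to $x$. By approximation, and because $K$ preserves constants, we may assume that $g$ is smooth and $g(0)=0$.

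Put $\psi=\ell_v-g$. By (2),

$$\psi(z+sv+y)\ge\psi(z)-C|y|^2/s\qquad(y\perp v,\ |y|\le s).\tag{17}$$

Differentiating gives $\partial_v\psi+\langle y,\nabla\psi\rangle\ge-C|y|^2$ for $y\perp v$ and $|y|\le1$. Take $y=-c\pi_v\nabla\psi$ with $c$ small. Since $|\nabla\psi|\le C$, we obtain $|\nabla\psi|^2\le C\partial_v\psi$. Hence

$$G:=\int\phi\,\partial_v\psi\ge c\int\phi\,|\nabla\psi|^2.\tag{18}$$

With $s_Q=-\int_Q\partial_v\phi$, our goal is $\sum_Qs_Q\psi(z_Q)\ge-C\varepsilon_h$.

• *Averaging along thin cylinders.* Let $c_Q$ be the centre of $Q$, and let $t_Q=1-|c_Q|$. The integral of $|\nabla\phi|$ over the cells with $t_Q<\sqrt h$ is $O(h^4)$. These cells thus contribute $O(h^4)$ both to our sum and to $G=-\int\psi\,\partial_v\phi$. All sums below omit them. For the remaining cells,

$$|s_Q|\le Ch^dt_Q^7,\qquad\phi\asymp t_Q^8\ \text{ on }B_Q:=B(c_Q,t_Q/2).$$

Let $e_Q\in\{-1,1\}$ be the sign of $s_Q$, and let $\lambda_Q=\theta t_Q$, for a constant $\theta<1/10$ chosen below. Take independent $S$ and $Y$, uniform on $[\lambda_Q,2\lambda_Q]$ and on the ball of radius $w$ in $v^\perp$. Let $\Theta_Q$ be the law of $-e_Q(Sv+Y)$, and put $\psi_Q(z)=\int\psi(z+y)\,d\Theta_Q(y)$. For small $h$, (17) gives

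$$e_Q\psi(z)\ge e_Q\psi_Q(z)-\frac{Cw^2}{\lambda_Q},\qquad e_Q\psi_Q(z)\ge e_Q\psi(z-3e_Q\lambda_Qv)-\frac{Cw^2}{\lambda_Q}.$$

Apply the first inequality at $z_Q$ and average the second over $Q$. Writing $[\,\cdot\,]_Q$ for the average over $Q$, we get

$$\sum s_Q\psi(z_Q)\ge\Sigma_1+\Sigma_2-Cw^2/\theta,\tag{19}$$

where

$$\Sigma_1=\sum s_Q[\psi(\cdot-3e_Q\lambda_Qv)]_Q,\qquad\Sigma_2=\sum s_Q\big(\psi_Q(z_Q)-[\psi_Q]_Q\big).$$

• *The deterministic term.* Removing the shifts changes $\Sigma_1$ by at most

$$C\sum t_Q^7\int_Q\int_{-3\lambda_Q}^{3\lambda_Q}\partial_v\psi(z+sv)\,ds\,dz.$$

Substitute $z'=z+sv$, which lies in $B_Q$. Then $t_Q\le2(1-|z'|)$ and $|s|\le6\theta(1-|z'|)$, and each pair $(z',s)$ determines at most one cell. The expression is therefore at most $C\theta G$. Fix $\theta$ to make this at most $G/4$.

The oscillation of $\partial_v\phi$ on $Q$ is at most $Cht_Q^6$. The Poincaré inequality gives

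$$\Big|s_Q[\psi]_Q+\int_Q\psi\,\partial_v\phi\Big|\le Ch^2t_Q^6\int_Q|\nabla\psi|.$$

By Cauchy–Schwarz and (18), these errors sum to at most $Ch^2\sqrt G$. It follows that

$$\Sigma_1\ge G/2-Ch^4.\tag{20}$$

• *The random term.* Define a vector field $V_Q$, supported in $Q$, by requiring that for every continuous vector field $\Psi$,

$$\int\langle V_Q,\Psi\rangle=h^{-d}\int_Q\int_0^1\big\langle z_Q-z',\Psi(z_Q+\tau(z'-z_Q))\big\rangle\,d\tau\,dz'.$$

Exchanging $z_Q$ and $z'$ shows that $\mathbb EV_Q=0$. The substitution $y=z_Q+\tau(z'-z_Q)$ gives

$$|V_Q(y)|\le h^{-d}|y-z_Q|\int_{|y-z_Q|/(\sqrt d\,h)}^\infty\tau^{-d-1}d\tau\le C|y-z_Q|^{1-d}.$$

Take $\Psi=\nabla\psi_Q$ and put $\xi_Q=s_Q\phi^{-1/2}(V_Q*\Theta_Q)$. By (18),

$$|\Sigma_2|=\Big|\int\Big\langle\sum\xi_Q,\sqrt\phi\,\nabla\psi\Big\rangle\Big|\le C\sqrt G\,\Big\|\sum\xi_Q\Big\|_2.\tag{21}$$

The fields $\xi_Q$ are independent, have mean zero, and do not depend on $g$. Each is supported in $B_Q$, within a cylinder of radius $Ch$ and length $C\lambda_Q$ about the line $c_Q+\mathbb Rv$.

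Consider a line parallel to $v$ at distance $r\le\sqrt d\,h$ from $z_Q$. The integral of $|V_Q|$ along it is at most $C\log(Ch/r)$ for $d=2$, and at most $Cr^{2-d}$ for $d\ge3$. For $d\ge3$, averaging over $Y$ turns the latter bound into $C(r+w)^{2-d}$. For $d=2$, this averaging does not increase the $L^2$ norm. Hence $\|V_Q*\Theta_Q\|_2^2\le CI/\lambda_Q$, where

$$I=h\quad(d=2),\qquad I=\int_0^{Ch}(r+w)^{4-2d}r^{d-2}\,dr\quad(d\ge3).$$

We have $I\le C\log(1/h)$ for $d=3$ and $I\le Cw^{3-d}$ for $d\ge4$. In every case $h^dI\le C\varepsilon_h$, so

$$\|\xi_Q\|_2^2\le Ch^{2d}t_Q^{5}I\le Ch^d\varepsilon_h.\tag{22}$$

Place a grid of side $h$ in $v^\perp$, and group the cells according to the grid cell containing $\pi_vc_Q$. There are $p\le Ch^{1-d}$ groups, each with at most $C/h$ cells. The group sums $\Xi_i$ of the $\xi_Q$ are independent, and their supports have bounded overlap. Thus $\|\sum\xi_Q\|_2^2\le C\sum\|\Xi_i\|_2^2$.

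Independent centred vectors in a Hilbert space, with norms bounded by numbers $b_j$, have a sum whose norm exceeds $s$ with probability at most $2\exp(-s^2/(2\sum b_j^2))$ [13, Theorem 3.5]. With (22), this gives, for a large constant $C_1$,

$$\mathbb E\exp\frac{\|\Xi_i\|_2^2}{C_1h^{d-1}\varepsilon_h}\le2.$$

By independence and Markov's inequality,

$$\sum\|\Xi_i\|_2^2\le C_1h^{d-1}\varepsilon_h(p+1/h)\le C\varepsilon_h$$

except with probability at most $2^pe^{-p-1/h}\le e^{-1/h}$. When this bound holds, (21) gives $|\Sigma_2|\le G/2+C\varepsilon_h$ for all $g$. Together with (19) and (20), this proves (16) at $(x,v)$.

• *All states and directions.* The function $(x,v)\mapsto\sup_g\partial_vK(g-\ell_v)(x)$ is $4\mathbb Z^d$-periodic in $x$. It is also $C$-Lipschitz. Indeed, $K$ preserves constants, its bandwidth is bounded, $\sum_Q(|\nabla k_Q|+|\nabla^2k_Q|)\le C$, and $v\mapsto\ell_v$ is Lipschitz. A union bound over an $h^3$-net, which has at most $h^{-C}$ points, completes the proof. ■

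### 4.2 Bound on the sample size

**Theorem 4.3 (Matching upper bound)**
*Let $d\ge2$ and let Assumption 2.1 hold. If $b+\varepsilon$ is sufficiently small, then*

$$N(b,\varepsilon)\le C\,b^{-d}m_d(b+\varepsilon).$$

*Together with Theorem 3.8, this proves (1).*

**Proof** Take the points of Lemma 4.2 and put $\Gamma(x)=\sum_Qk_Q(x)z_Q$. Since $\phi$ is even,

$$\Gamma(x)-x=\sum_Q\int_Q\phi(z-x)(z_Q-z)\,dz.$$

This map and its derivative are $O(h)$, so $\Gamma$ is a diffeomorphism of $\mathbb R^d$ for small $h$. Use the weights $k_Q\circ\Gamma^{-1}$, whose operator is $K^*g=(Kg)\circ\Gamma^{-1}$. Their bandwidth is at most a constant $C_2$.

For $e\ne0$, write $D\Gamma(x)^{-1}e=\lambda v$, with $|v|=1$ and $0<\lambda\le2|e|$. Since $K\ell_v=\ell_v\circ\Gamma$, (16) gives, for every 1-Lipschitz $g$,

$$\partial_eK^*g(\Gamma(x))=\lambda\,\partial_vKg(x)\le\ell_v(e)+C\lambda\varepsilon_h\le(1+C_3\varepsilon_h)\|e\|.$$

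Thus $K^*$ has gain at most $1+C_3\varepsilon_h$.

It remains to place the sample inside $\mathcal X$. Choose the origin and $r_1,r_2>0$ so that

$$\{\|x\|\le r_1\}\subset\mathcal X\subset\{\|x\|\le r_2\},$$

and put $\gamma=b/(r_1+r_2)$. Dilate the scheme by $\gamma r_1/C_2$, which leaves its gain unchanged. For $x\in\mathcal X$, evaluate its weights at $(1-\gamma)x$.

Every point that receives weight is within $\gamma r_1$ of $(1-\gamma)x$. It therefore lies in $\mathcal X$, by convexity, and is within $b$ of $x$. At most $C(bh)^{-d}$ points are used. The gain is at most $(1-\gamma)(1+C_3\varepsilon_h)$, which is at most $1+\varepsilon$ once $C_3\varepsilon_h\le\gamma+\varepsilon$. By the definition of $\varepsilon_h$, this can be arranged with $h^{-d}\le C\,m_d(b+\varepsilon)$. ■
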